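# Hyperplane Hierarchies of Near-Linear Size Approximate Nearest-Centre Clustering in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Divisive clustering methods represent a partition by a binary tree of hyperplanes. We ask how many leaves such a tree needs when the clusters are defined by $k$ given centres. For any $k$ centres in any dimension, and any fixed $\varepsilon>0$, we prove that some tree with $k^{1+o(1)}$ leaves sends every point of the space to a centre at most $1+\varepsilon$ times as far away as the nearest one. A single tree therefore matches the $k$-means cost of the centres, within a factor $(1+\varepsilon)^2$, on every data set.

Suppose next that each datum is within distance $r$ of its nearest centre, and that all other centres are further by $\varepsilon r^2$ in squared distance. Then $O(\lceil 1/\varepsilon\rceil k)$ leaves give any fixed purity below one. The optimal worst case size is $k\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$ and the purity tends slowly to one, provided $\ln(1/\varepsilon)\le\frac14\ln^2k$. For Gaussian mixtures with a common covariance, $k$ leaves achieve any fixed error at a separation of order $\sqrt{\ln k}$. The results concern the size of the best tree, and not its depth or its estimation from data.

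## 1 Introduction

Hyperplanes are a convenient way to divide high dimensional data, since each decision needs only one projection. Applied recursively they give the model of principal direction divisive partitioning (Boley, 1998), of its density based refinement (Tasoulis et al., 2010), and of the streaming method of Hofmeyr et al. (2015). The storage required by such a model is proportional to its number of leaves.

Hofmeyr et al. (2015) point out the price of this convenience: the model only applies to clusters which a hierarchy of hyperplanes can separate. No improvement in the estimation of directions or split points removes this restriction, and it is not a vacuous one. Three $k$-means cells in the plane may admit no first cut (Daniely et al., 2012). Reproducing a nearest-centre partition exactly can take exponentially many leaves (Grigoriev et al., 1998). The standard approximate constructions use a number of cells per centre which is exponential in the dimension (Har-Peled, 2001; Arya and Malamatos, 2002). It is thus unclear whether a model chosen to escape the curse of dimensionality pays for it in size.

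In this article we show that it does not, once a small approximation error is allowed. Specifically:

1. A hierarchy with $k^{1+o(1)}$ leaves finds a $(1+\varepsilon)$-approximate nearest centre for every point, for fixed $\varepsilon$ and any dimension and arrangement of the centres.
2. For clusters of a common radius with margin $\varepsilon\le1$, $O(k/\varepsilon)$ leaves achieve any fixed purity below one.
3. The exponent of $\varepsilon$ in this bound is optimal as the purity tends to one, provided $\ln(1/\varepsilon)\le\frac14\ln^2k$.
4. For Gaussian mixtures with a common covariance, $O(k\ln k)$ leaves come within any fixed amount of the Bayes error. At separation of order $\sqrt{\ln k}$, $k$ leaves achieve any fixed error.

Section 2 reviews earlier work. Section 3 formulates the problem and states the theorems, and Section 4 describes the constructions. Section 5 draws consequences for clustering, and Section 6 concludes. Proofs are in the appendix.

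## 2 Related Work

The closest precedent for our first result is the *approximate Voronoi diagram* of Har-Peled (2001). For fixed dimension $d$, Arya and Malamatos (2002) obtain such a diagram with $O(k/\varepsilon^d)$ cells. Recent extensions to doubling spaces remain exponential in the doubling dimension (Arya et al., 2026). High dimensional search structures with very fast queries avoid this dependence, but their size is a power of $k$ whose exponent grows at least like $\varepsilon^{-2}$ (Indyk and Motwani, 1998). All of these also support fast point location, which we do not require.

Explainable clustering (Dasgupta et al., 2020) poses the analogous question for axis parallel cuts. With $(1+\eta)k$ leaves, Makarychev and Shan (2022) approximate the $k$-means cost within a factor $\tilde O(\eta^{-1}\log^2k)$, and show that this is nearly optimal for small $\eta$. Fleissner et al. (2026) treat mixture models, with a guarantee that becomes effective once a coordinatewise separation grows about linearly in $k$.

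For general cuts, Grigoriev et al. (1998) prove an exponential size bound for trees which always find the largest of $k$ numbers. This is the nearest-centre problem for the standard basis. Their bound allows neither errors nor a margin.

Several of our tools are borrowed:

- The ordering of the centres is due to Gonzalez (1985).
- Choosing a radius of slow growth is the region growing idea of Awerbuch and Peleg (1990), which also underlies the covers of Indyk and Motwani (1998).
- Our random cuts are a halfspace version of correlated sampling (Kleinberg and Tardos, 2002; Li and El Gamal, 2018) and of exponential shifts (Miller et al., 2013).
- The lower bound uses the light edges of Sleator and Tarjan (1983), and inputs on widely separated scales, as in Grigoriev et al. (1997).

## 3 Problem Description

Fix $k\ge2$ distinct centres in $\mathbb R^d$, and let $D(x)$ be the Euclidean distance from $x$ to the nearest of them. The letter $C$ denotes absolute constants, which may change between occurrences.

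**Hyperplane Hierarchy** A *hierarchy* is a finite rooted binary tree in which each internal node holds an affine function $f$, and passes $x$ to one child if $f(x)\ge0$ and to the other if not. Each leaf is labelled by a centre, and labels may repeat. We write $T(x)$ for the label reached by $x$.

**Theorem 1** *For any $d$, any $k$ centres in $\mathbb R^d$ and any $0<\varepsilon\le1/2$, there is a hierarchy with at most*
$$k\,\varepsilon^{-C}\exp\Big(C\sqrt{\ln k\,\ln(1/\varepsilon)}\Big)$$
*leaves such that $\|x-T(x)\|\le(1+\varepsilon)D(x)$ for every $x\in\mathbb R^d$.*

The bound is $k^{1+o(1)}$ whenever $\varepsilon=k^{-o(1)}$. It becomes linear in $k$ if the data have a common scale and a small proportion of errors is tolerated.

**Margin** A distribution has *margin* $\varepsilon$ if, for some $r>0$, almost every $x$ satisfies $D(x)\le r$, and every centre $c$ other than the nearest satisfies $\|x-c\|^2\ge D(x)^2+\varepsilon r^2$.

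The *accuracy* of a hierarchy is the probability that $T(x)$ is the nearest centre. When each leaf carries its majority label this is the purity, one of the criteria used by Hofmeyr et al. (2015).

**Theorem 2** *For any $k$ centres, any $r,\varepsilon>0$ and $0<\delta\le1/2$, there is a random hierarchy with at most*
$$k\left\lceil \frac{C\sqrt{\ln(1/\delta)}}{\varepsilon\delta}\right\rceil$$
*leaves such that each $x$ with $D(x)\le r$ satisfies $\|x-T(x)\|^2<D(x)^2+\varepsilon r^2$ with probability at least $1-\delta$. Hence every distribution with margin $\varepsilon$ admits a hierarchy of this size with accuracy at least $1-\delta$.*

**Theorem 3** *Let $E=\ln(1/\varepsilon)$, and suppose $C\le E\le\frac14\ln^2k$. There are $k$ centres in some $\mathbb R^d$, and a distribution with margin $\varepsilon$, such that for all $0\le\delta\le1/2$ every hierarchy with accuracy at least $1-\delta$ has at least*
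$$k\,\varepsilon^{-(1-\delta)}\exp\big(-CE^{3/4}\ln E\big)$$
*leaves.*

In this range of $E$ the worst case size is therefore $k\varepsilon^{-1+o(1)}$, when $\varepsilon,\delta\to0$ with $\ln(1/\delta)=o(E)$. The case $\delta=0$ shows that a power of $1/\varepsilon$ is also unavoidable in Theorem 1.

A Gaussian cluster has radius of order $\sqrt d$, and so requires a separate statement.

**Theorem 4** *Consider a mixture of $k$ Gaussians with identity covariance and arbitrary positive weights, in any dimension. Let $0<\delta\le1/2$ and $K=C\delta^{-1}\ln(k/\delta)\sqrt{\ln(1/\delta)}$.*

*(i) If all squared distances between the means are at least $K$, some hierarchy with $k$ leaves identifies the generating component with error at most $\delta$.*

*(ii) For arbitrary means, some hierarchy with at most $kK/\delta$ leaves has error at most the Bayes error plus $\delta$.*

Hierarchies are preserved by affine maps, so Theorem 4 holds for any common covariance, with Mahalanobis distances.

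## 4 Methodology

### 4.1 Descending Thresholds

Although $\|x-c\|^2$ is not affine in $x$, the difference $\|x-p\|^2-\|x-c\|^2$ is affine for any *reference* $p$. The nearest centre maximises this difference. An approximate maximiser can be found by lowering a threshold until some centre exceeds it, as in a descending price auction.

**Lemma 5** *Let $Q$ be a set of centres with real offsets $w_c$, let $p\in\mathbb R^d$, $\gamma>0$ and $n\in\mathbb N$. There is a hierarchy with $n|Q|$ leaves such that, whenever $c\in Q$ and $|\langle x-c,c-p\rangle|<n\gamma/4$, the label $\hat c=T(x)$ satisfies*
$$\|x-\hat c\|^2-w_{\hat c}<\|x-c\|^2-w_c+\gamma .$$

The cost of this procedure grows with the distance to the reference. The next two subsections obtain closer references without multiplying the number of leaves at every scale.

### 4.2 Handling All Scales at Once

Let $b=\lceil100/\varepsilon\rceil$, and call a centre $c$ *good* for $x$ if $\|x-c\|\le(1+\varepsilon)D(x)$.

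Order the centres so that each $c_t$ is a furthest centre from its predecessors. Let $\Delta_t=\Delta(c_t)$ be that distance, with $\Delta_1=\infty$. The $\Delta_t$ are non-increasing. The set $\mathcal N(\lambda)=\{c:\Delta(c)\ge\lambda\}$ is $\lambda$-separated, and every centre is within $\lambda$ of it.

**Witness** The *witness* of $x$ is the largest index $t=t(x)$ with $\|x-c_t\|\le b\Delta_t$.

**Lemma 6** *Every centre within $\Delta_{t(x)}/8$ of $x$ is good for $x$. In particular, if $t(x)=1$ then all centres are good.*

Thus $x$ need not be followed far below the scale of its witness. We use the scales $\lambda_i=M^i$, $i\in\mathbb Z$, where
$$S=\big\lceil\sqrt{\ln k/\ln b}\,\big\rceil,\qquad H=Sk^{1/S},\qquad M=\max\{b^{3S+2},H\}.$$

**Lemma 7** *For each $i$ there are a set $\mathcal G_i\subset\mathcal N(\lambda_i)$ and radii $\rho_i(q)\in[b\lambda_i,\lambda_{i+1}/b^4]$, $q\in\mathcal G_i$, such that*

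*(a) every centre is within $3\rho_i(q)/b$ of some $q\in\mathcal G_i$;*

*(b) every $y\in\mathbb R^d$ is within $4b\rho_i(q)$ of at most $H$ points $q\in\mathcal G_i$.*

Fix $I$ with $\lambda_I\ge2b\Delta_2$, so that $\mathcal G_I=\{c_1\}$. Draw independent shifts $\xi_i$, uniform on $[0,1]$. Each $x$ receives references $q_I=c_1,q_{I-1},q_{I-2},\dots$, and we abbreviate $\rho_i(q_i)$ to $\rho_i$.

Given $q_{i+1}$, the *candidates* at level $i$ are the $q\in\mathcal G_i$ within $3b\rho_{i+1}$ of $q_{i+1}$. They exist by (a). Each candidate makes the affine *bid*
$$\phi_q(x)=\frac{\|x-q_{i+1}\|^2-\|x-q\|^2+\rho_i(q)^2}{\lambda_i^2}+\xi_i .$$
The winner $q_i$ maximises $\lfloor\phi_q(x)\rfloor$, with ties going to the smaller index. The *outcome* at level $i$ is the pair $(q_i,\lfloor\phi_{q_i}(x)\rfloor)$. Since the radii decay geometrically,
$$\|q_j-q_i\|\le4b\rho_i\qquad(j\le i).\tag{1}$$

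For $t\ge2$, let $i_t$ be the largest integer with $\lambda_{i_t+2}\le\Delta_t/8$.

**Signature** If $t(x)=t\ge2$, the *signature* of $x$ is its sequence of outcomes at levels $I-1,\dots,i_t$.

**Lemma 8** *If $t(x)\ge2$, the last reference in the signature of $x$ is good for $x$. So is every reference in any continuation of that signature.*

**Lemma 9** *The expected number of distinct signatures is at most $kM^C$.*

The hierarchy of Theorem 1 is the prefix tree of the signatures, with each branching carried out by descending thresholds.

### 4.3 Random Cuts

When errors are allowed, references can be improved without placing any centre in two cells.

Take a reference $p$, a number $\beta>0$, and a measure $\Lambda$ on $\mathbb R^d$ which is either Lebesgue measure or finite and non-zero. Let the halfspaces
$$\{y:\|y-p\|^2-\|y-o\|^2\ge\theta\}$$
arrive in time as a Poisson process, with intensity $\beta^{-1}e^{\theta/\beta}\,d\theta\,\Lambda(do)$.

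To split a node, keep those halfspaces which are the first to contain one of its centres. Test them in order of arrival, omitting the last test. Each centre passes to exactly one child, whose reference is the corresponding $o$.

**Lemma 10** *The new reference $o$ of a centre $c$ has law proportional to $e^{-\|c-o\|^2/\beta}\Lambda(do)$. A point $x$ is separated from $c$ with probability at most $\mathbb E|e^Y-1|$, where $Y=2\langle x-c,o-p\rangle/\beta$.*

Theorems 2 and 4 follow by applying these cuts at geometrically decreasing scales, and finishing with Lemma 5.

### 4.4 A Hard Distribution

Let the centres be the standard basis of $\mathbb R^m$, with $m$ large, so that the nearest centre is the largest coordinate. Notation in this subsection is independent of Section 4.2. Put
$$\lambda=\ln m,\quad n=\lceil\sqrt\lambda\,\rceil,\quad h=1/n,\quad\kappa=-\ln(1-h),\quad t_j=j\kappa,\quad J=\lfloor(\lambda-\ln\lambda)/\kappa\rfloor .$$
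Then $J=O(\lambda^{3/2})$ and $\sum_{j\le J}ht_j=\lambda^2/2+O(\lambda^{3/2})$.

Each coordinate $i$ receives a *level* $\ell_i\in\{0,\dots,J\}$ with $\mathbb P(\ell_i\ge j)=e^{-t_j}$. Write $S_j=\{i:\ell_i\ge j\}$. Define scales and heights by
$$s_1=m^{-3},\qquad s_{j+1}=\tfrac14e^{-ht_j}s_j,\qquad W_j=s_1w_1+\dots+s_jw_j,$$
where the $w_j$ are uniform on $[1,2]$. Finally, set
$$x_i=\begin{cases}u_i,&\ell_i=0,\\ W_{\ell_i},&1\le\ell_i<J,\\ W_J+s_{J+1}v_i,&\ell_i=J,\end{cases}$$
with $u_i$ uniform on $[-1,0]$ and $v_i$ uniform on $[0,1]$. All the variables $\ell_i,w_j,u_i,v_i$ are independent.

**Proposition 11** *If a hierarchy with $L$ leaves returns the unique largest coordinate of $x$ with probability $\pi$, then $\ln L\ge\pi\lambda^2/2-C\lambda^{3/2}\ln\lambda$.*

Informally, a hierarchy has two ways to pass level $j$. It can locate $w_j$ accurately, which adds about $ht_j$ to $\ln L$. Or it can compare against a named coordinate of $S_j$. With probability $h$ that coordinate is lost at the next level, and naming it costs $t_j$. The proof shows that no use of general hyperplanes is cheaper.

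## 5 Consequences for Clustering

*Clustering cost.* Theorem 1 holds pointwise. On every data set its hierarchy is therefore within $(1+\varepsilon)^2$ of the $k$-means cost of the given centres, and within $1+\varepsilon$ of their $k$-median and $k$-centre costs. Starting from optimal centres, the loss from using a hierarchy tends to zero with $k^{1+o(1)}$ leaves.

*Clusters of arbitrary shape.* Suppose clusters are at mutual distance at least $\Delta$. Choose $k$ points of the clusters so that every point of every cluster is within $\Delta/2$ of a chosen point. Theorem 1, with $\varepsilon=1/2$, separates the clusters exactly using $k^{1+o(1)}$ leaves. Theorem 2, with $r=\Delta/2$ and $\varepsilon=3$, gives any fixed purity below one using $O(k)$ leaves. The convex hulls may overlap, and the dimension enters only through the covering number $k$.

*One leaf per cluster.* Balls of radius $r$ whose centres are at least $\Delta\ge4r$ apart have margin $\Delta^2/(2r^2)$. By Theorem 2, $k$ leaves give accuracy $1-\delta$ once $\Delta^2/r^2\ge C\delta^{-1}\sqrt{\ln(1/\delta)}$. This condition involves neither $k$ nor $d$.

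## 6 Conclusions

We have shown that hyperplane hierarchies of near-linear size approximate every nearest-centre partition, whatever the dimension. For clusters of a common radius, Theorems 2 and 3 identify the margin as the quantity which governs the size, and determine its exponent.

We do not know whether the factor $k^{o(1)}$ in Theorem 1 can be removed, or the best exponent of $\varepsilon$ there. Our hierarchies may be deep, and are built from known centres. Whether a streaming method can find hierarchies of comparable size from unlabelled data remains open.

## Appendix A. Proofs

**Proof of Lemma 5.** Let $g_c(y)=\|y-p\|^2-\|y-c\|^2+w_c$. Give each $c\in Q$ the $n$ thresholds $g_c(c)-n\gamma/2+l\gamma$, for $0\le l<n$. Test the conditions $g_c(x)\ge\theta$ in decreasing order of threshold $\theta$, and stop with label $c$ at the first success. The last test is omitted.

We have $g_c(x)-g_c(c)=2\langle x-c,c-p\rangle$. Under the hypothesis, $c$ therefore has a threshold in $(g_c(x)-\gamma,g_c(x)]$. The point stops at that test or an earlier one, so $g_{\hat c}(x)>g_c(x)-\gamma$. □

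**Proof of Lemma 6.** Let $y$ be a centre with $0<s=\|x-y\|\le\Delta_t/8$, where $t=t(x)$. Let $y^*$ be a nearest centre to $x$. Choose $a,a^*\in\mathcal N(2s/b)$ within $2s/b$ of $y,y^*$ respectively.

Both are within $2s$ of $x$, and $2s\le b\Delta(a),\,b\Delta(a^*)$. Both therefore have index at most $t$. Distinct centres of index at most $t$ are at least $\Delta_t$ apart, whereas $\|a-a^*\|\le4s<\Delta_t$. Hence $a=a^*$. This gives $s\le D(x)+4s/b$, so $y$ is good. □

**Proof of Lemma 7.** Let $N(y,s)$ count the points of $\mathcal N(\lambda_i)$ in the closed ball $B(y,s)$. For $c\in\mathcal N(\lambda_i)$, the $S$ ratios $N(c,\lambda_ib^{3l})/N(c,\lambda_ib^{3l-3})$, $1\le l\le S$, have product at most $k$. So some $\rho(c)=\lambda_ib^{3l-2}$ satisfies
$$N(c,b^2\rho(c))\le k^{1/S}N(c,\rho(c)/b).$$

Scan $\mathcal N(\lambda_i)$ in decreasing order of $\rho(c)$. Select $c$ unless $B(c,\rho(c)/b)$ meets the corresponding ball of a point already selected. Every point of $\mathcal N(\lambda_i)$ is then within $2\rho(q)/b$ of a selected $q$. Since $\lambda_i\le\rho(q)/b$, this proves (a).

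For (b), consider the selected points $q$ which have a given radius $\rho$ and satisfy $\|q-y\|\le4b\rho$. Their balls $B(q,\rho/b)$ are disjoint and lie in $B(y,5b\rho)$, which in turn lies in each $B(q,b^2\rho)$. Each of these disjoint balls thus contains at least a fraction $k^{-1/S}$ of the points counted by $N(y,5b\rho)$. There are at most $k^{1/S}$ such $q$ for each of the $S$ radii. □

**Proof of Lemma 8.** Let $y$ be a centre within $2b\rho_{i+1}$ of $q_{i+1}$. Lemma 7(a) gives $q\in\mathcal G_i$, of radius $\rho$, with $\|q-y\|\le3\rho/b$. This $q$ is a candidate. By Cauchy–Schwarz,
$$\|x-q\|^2-\rho^2\le(\|x-y\|+3\rho/b)^2-\rho^2\le\frac{\|x-y\|^2}{1-9/b^2}.$$
The winning bid exceeds $\phi_q(x)-1$, and $\lambda_i\le\rho_i$. Hence
$$\|x-q_i\|^2\le\frac{\|x-y\|^2}{1-9/b^2}+2\rho_i^2.\tag{2}$$

Write $t=t(x)$ and $D=D(x)$. Call $x$ *active* at level $i$ if $\|x-q_i\|\le b\rho_i$. It is active at level $I$, because $\|x-c_1\|\le b\Delta_t+\Delta_2\le\lambda_I$.

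Suppose first that $x$ is active at level $i_t+1$. By (1), all later references in any continuation are within $5b\rho_{i_t+1}\le\lambda_{i_t+2}\le\Delta_t/8$ of $x$. They are good by Lemma 6.

Otherwise, let $i\ge i_t+1$ be the highest level at which $x$ is not active. Then $x$ is active at level $i+1$, so (2) applies with $y$ a nearest centre to $x$. As $\rho_i<\|x-q_i\|/b$ and $b\ge200$, we obtain
$$\|x-q_i\|\le(1+1/b)D,\qquad\rho_i\le2D/b.$$
Applying (2) at level $i-1$, with $y=q_i$, gives $\|x-q_{i-1}\|\le(1+2/b)D$.

By (1), all later references in any continuation are within $4b\rho_{i-1}\le D/b$ of $q_{i-1}$. They are therefore within $(1+3/b)D$ of $x$. Since $i-1\ge i_t$, the result follows. □

**Proof of Lemma 9.** Suppose the signature of $x$ ends at level $i=i_t$ with reference $q$. By Lemma 8,
$$\|x-q\|\le2D(x)\le2b\Delta_t\le\lambda_{i+4}.$$
Hence $(i,q)$ belongs to the deterministic set $\mathcal P$ of pairs with $q\in\mathcal G_i$ for which some $t\ge2$ has $i_t=i$ and $\|q-c_t\|\le2\lambda_{i+4}$.

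We claim that $|\mathcal P|\le6k$. Every pair has $\Delta(q)\ge\lambda_i$, so each $q$ occurs in at most five pairs with $\Delta(q)<\lambda_{i+5}$. Centres with $\Delta(q)\ge\lambda_{i+5}$ are $\lambda_{i+5}$-separated, so each $t$ accounts for at most one further pair.

Fix $(i,q)\in\mathcal P$, and put $B=B(q,\lambda_{i+4})$. For $j\ge i$ let
$$A_j=\{q'\in\mathcal G_j:\|q-q'\|\le4b\rho_j(q')\}.$$
Lemma 7(b) gives $|A_j|\le H$. By (1), a signature ending in $(i,q)$ has its level $j$ reference in $A_j$.

Fix the reference at level $j+1$. Let $Z_j$ be the number of outcomes at level $j$ which have their winner in $A_j$ and are produced by points of $B$. Each bid has gradient of norm at most $\lambda_{j+2}/\lambda_j^2$. On $B$ it therefore differs from its value at $q$ by at most $\gamma_j=M^{i+6-j}$. It follows that $Z_j\le H(2\gamma_j+2)$.

Except with probability at most $2\gamma_jH$ over $\xi_j$, no candidate in $A_j$ has a bid at $q$ within $\gamma_j$ of an integer. In that case the rounded bids of these candidates are constant on $B$. Only the best of them can win, and $Z_j\le1$. Thus
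$$\mathbb EZ_j\le1+4H^2\gamma_j(1+\gamma_j).$$

The shifts are independent, so we may condition on them from level $I-1$ downwards. Since $H\le M$, the expected number of signatures ending in $(i,q)$ is at most
$$\prod_{l\ge0}\big(1+4M^{8-l}(1+M^{6-l})\big)\le M^C.\qquad\square$$

**Proof of Theorem 1.** Fix shifts for which there are at most $kM^C$ signatures, and form their prefix tree. Label each leaf by its last reference.

At each node, list the outcomes $(q,n)$ of its children in decreasing order of $n$, breaking ties by increasing index of $q$. Test the conditions $\phi_q(x)\ge n$ in this order, omitting the last test. This replaces the prefix tree by a hierarchy with the same leaves.

A point whose own outcome is in the list passes that test and fails all earlier ones. So a point with $t(x)\ge2$ follows its signature, and receives a good label by Lemma 8. Points with $t(x)=1$ are covered by Lemma 6. Finally, $\ln M=O(\sqrt{\ln k\ln b}+\ln b)$. □

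**Proof of Lemma 10.** Put $g_o(y)=\|y-p\|^2-\|y-o\|^2$. Halfspaces containing $y$ arrive at the finite positive rate $\int e^{g_o(y)/\beta}\Lambda(do)$, which gives the law of $o$.

The point $x$ goes with $c$ if the first halfspace containing either of them contains both. Those containing exactly one arrive at rate $\int|e^{g_o(x)/\beta}-e^{g_o(c)/\beta}|\Lambda(do)$. Divide this by the rate for $c$, and note that $g_o(x)-g_o(c)=\beta Y$. □

In the next two proofs we use the following fact. If $Y$ is normal, with absolute mean and standard deviation at most $3u$ for some $u\le1$, then $\mathbb E|e^Y-1|\le Cu$.

**Proof of Theorem 2.** Let $\sigma_j=2^jC_1r/\delta$, with $C_1$ a large constant. Choose $J\ge0$ with $\sigma_J$ at least the diameter of the set of centres. Start with any centre as reference $p_{J+1}$. For $j=J,\dots,0$, split each current cell by an independent random cut, with Lebesgue measure and $\beta=2\sigma_j^2$.

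Let $c$ be a nearest centre to $x$. Its successive references $p_j$ are independent, with laws $N(c,\sigma_j^2I)$. The variable
$$Y_j=\langle x-c,p_j-p_{j+1}\rangle/\sigma_j^2$$
is thus normal, with absolute mean and standard deviation at most $3r/\sigma_j$. By Lemma 10, $x$ is separated from $c$ at some stage with probability at most $\sum_jCr/\sigma_j\le\delta/2$.

Also $|\langle x-c,c-p_0\rangle|<B:=\sigma_0r\sqrt{2\ln(4/\delta)}$, except with probability at most $\delta/2$. In each final cell apply Lemma 5 with zero offsets, $\gamma=\varepsilon r^2$ and $n=\lceil4B/\gamma\rceil$. The cells partition the centres, so there are $nk$ leaves. The last assertion follows by averaging over $x$. □

**Proof of Theorem 4.** Put
$$R_j=2^jC_1\delta^{-1}\ln(k/\delta),\qquad L_j=\ln(2^{j+3}k/\delta),$$
and choose $J\ge0$ with $R_J$ at least the diameter of the set of means. Start with any mean as reference $p_J$. For $j=J,\dots,1$, split each cell using $\beta=R_j^2/(4L_j)$. Take $\Lambda$ to be counting measure on the means within $R_j$ of the reference of that cell.

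Let $X=c+Z$, with $Z$ standard normal, and let $p_j$ be the references of $c$. If $\|p_j-c\|\le R_j$, then by Lemma 10 the event $\|p_{j-1}-c\|>R_{j-1}$ has probability at most $ke^{-L_j}$. Hence $\|p_0-c\|\le R_0$, except with probability at most $\delta/8$.

Given the references, the variable $Y$ at step $j$ is centred normal, with standard deviation at most $8L_j/R_j$. For large $C_1$, the total probability of separating $X$ from $c$ is therefore at most $\delta/4$.

Let $B=R_0\sqrt{2\ln(16/\delta)}$. Call $(X,c)$ *regular* if they share a final cell and $|\langle X-c,c-p_0\rangle|<B$. We have shown that this fails with probability at most $\delta/2$.

For (i), apply Lemma 5 with zero offsets, $n=1$ and $\gamma=4B$. For another mean $c'$ at distance $u$ from $c$, the difference $\|X-c'\|^2-\|X-c\|^2$ has law $N(u^2,4u^2)$. It exceeds $u^2/2\ge\gamma$ except with probability at most $e^{-u^2/32}\le\delta/(2k)$. A union bound gives (i).

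For (ii), take as offsets twice the logarithms of the mixture weights, with $\gamma=\delta$ and $n=\lceil4B/\delta\rceil$. Write $P(c\mid X)$ for the posterior, and $c^*$ for its maximiser. If $(X,c^*)$ is regular, then $P(T(X)\mid X)\ge e^{-\delta/2}P(c^*\mid X)$. Moreover
$$\mathbb E\big[P(c^*\mid X)\,\mathbb I[(X,c^*)\text{ irregular}]\big]\le\mathbb E\sum_cP(c\mid X)\,\mathbb I[(X,c)\text{ irregular}]\le\delta/2 .$$
The expected probability of success is thus at least the Bayes value minus $\delta$. In both parts, some realisation of the hierarchy does as well as the average. □

Before proving Proposition 11 we require some preliminaries. We may assume that $\ln L\le\lambda^2$.

At each internal node call a child with the fewest leaves *light*, and the other *heavy*. Write the test as $f(x)=\sum_ia_ix_i-a_0$. Choose its sign so that $f\ge0$ on the light side and $f\le0$ on the heavy side. For each node, put
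$$\alpha=\max_{\ell_i=0}|a_i|,\qquad\|a\|_j=\sum_{i\in S_j}|a_i|,\qquad\Sigma_j=\sum_{i\in S_j}a_i,$$
where an empty maximum is zero.

The *leading* coordinates of a node are the $\lceil2n\lambda^2\rceil$ with largest $|a_i|$, ties being broken by index. Let $G$ be the event that every node has a leading coordinate of level zero. Then $\mathbb P(G^c)\le Le^{-2\lambda^2}\le e^{-\lambda^2}$. On $G$, every coordinate with $|a_i|>\alpha$ is leading.

For a leaf $z$, let $V(z)$ be the set of nodes at which the path to $z$ takes the light edge. Then $|V(z)|\le\log_2L\le2\lambda^2$. Let $B(z)$ be the set of leading coordinates of these nodes, so that $|B(z)|=O(\lambda^{9/2})$.

For $1\le j<J$, let $x^{(j)}$ be $x$ with all coordinates in $S_j$ replaced by $W_j$. For a fixed leaf $z$, whether or not $x$ reaches it, define:

- $N_j(z)$, the number of $i\in B(z)$ with $\ell_i=j$;
- $A_j(z)$, the event that some node of $V(z)$ has $\Sigma_j>0$ and $|f(x^{(j)})|\le8s_{j+1}\Sigma_j$;
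- $F_j(z)$, the event that some node of $V(z)$ has $\alpha>0$ and $|f(x^{(j)})|\le52m^4s_{j+1}\alpha$.

With $\tau_j=(t_j-7\ln\lambda)^+$, the *cost* of $z$ is
$$\Gamma(z)=\sum_{j=1}^{J-1}\tau_j\Big(N_j(z)+h\,\mathbb I\big[A_j(z),\text{ or }F_g(z)\text{ for some }g\ge j\big]\Big).$$

**Lemma 12** *For every fixed leaf $z$, $\ln\mathbb Ee^{\Gamma(z)}\le C\lambda^{3/2}\ln\lambda$.*

**Proof** Condition on the levels. The events $A_j$ and $F_j$ depend only on $u$ and $w_1,\dots,w_j$.

The coefficient of $w_j$ in $f(x^{(j)})$ is $s_j\Sigma_j$. So, given $u,w_1,\dots,w_{j-1}$, the event $A_j$ has probability at most $8\lambda^2e^{-ht_j}$. Similarly, for each node of $V(z)$ we may integrate over a coordinate $u_i$ with $|a_i|=\alpha$. This gives
$$\mathbb P(F_g)\le208\lambda^2m^4s_{g+1}\le208\lambda^2m\exp\Big(-\sum_{j\le g}ht_j\Big).$$

Let $F_0$ be the sure event. By considering the largest $g$ for which $F_g$ occurs, we see that the indicator terms contribute to $e^{\Gamma}$ a factor of at most
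$$\sum_{g=0}^{J-1}\mathbb I[F_g]\exp\Big(\sum_{j\le g}ht_j\Big)\prod_{g<j<J}\big(1+e^{ht_j}\mathbb I[A_j]\big).$$
In each term, integrate $w_{J-1},\dots,w_{g+1}$ in that order, and then the remaining variables. The conditional expectation of the sum is at most $208J\lambda^2m(1+8\lambda^2)^J$.

Finally, the levels are independent, and $\mathbb P(\ell_i=j)e^{\tau_j}\le\mathbb P(\ell_i=j)+\lambda^{-7}$. Hence
$$\mathbb E\exp\Big(\sum_j\tau_jN_j\Big)\le(1+J\lambda^{-7})^{|B(z)|}\le e.\qquad\square$$

**Lemma 13** *Let $z(x)$ be the leaf reached by $x$. For each $1\le j<J$,*
$$\pi\le n\,\mathbb EN_j(z(x))+\mathbb P\big(A_j(z(x))\cup F_j(z(x))\big)+C/\lambda .$$

**Proof** Write $s=s_{j+1}$. For $i\in S_{j+1}$ we have $s\le x_i-W_j\le8s/3$.

Choose $\rho\in[m^2s,2m^2s]$ with $1/\rho$ an integer. Let $\hat x$ and $y$ be obtained from $x$ and $x^{(j)}$, respectively, by rounding the level zero coordinates down to multiples of $\rho$. At every node, this rounding changes $f$ by at most $2m^3s\alpha$. Let $\mathcal F$ record $w_1,\dots,w_j$, the truncated levels $\min\{\ell_i,j\}$, and the rounded coordinates.

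Call a node *settled* if
$$|f(y)|\ge3s\|a\|_j+2m^3s\alpha .$$
If the right side is positive, it strictly exceeds $|f(x)-f(y)|$. If it is zero, then $f(x)=f(y)$. So $x$ and $y$ go the same way at settled nodes.

The *default path* follows $y$ at settled nodes, and takes the heavy edge at all others. It is determined by $\mathcal F$. The point $x$ can leave it only by a light edge at an unsettled node.

Call a node *mixed* if $a_i<-4m^3\alpha$ for some $i\in S_{j+1}$. Let $v^*$ be the first node of the default path which is unsettled, is mixed, and has $f(\hat x)\ge-2m^3s\alpha$, if there is one. A node with $f(x)\ge0$ satisfies the last condition. At least one of the following three cases therefore occurs.

*Case 1: $x$ follows the default path to its end.* Its label is then determined by $\mathcal F$. Given $\mathcal F$, the coordinates in $S_j$ are exchangeable. The size of $S_j$ is binomial with mean at least $\lambda$. So the probability of this case together with a correct label is at most
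$$\mathbb P(S_j=\emptyset)+\mathbb E\frac{2}{|S_j|+1}\le\frac3\lambda .$$

*Case 2: $x$ leaves the default path at a node which is not mixed.* This node is in $V(z(x))$ and is unsettled, so
$$|f(x^{(j)})|<3s\|a\|_j+4m^3s\alpha .$$
If some $i$ of level exactly $j$ has $a_i<-4m^3\alpha$, then $N_j\ge1$ on $G$.

If not, all coefficients in $S_j$ are at least $-4m^3\alpha$, and $\Sigma_j\ge\|a\|_j-8m^4\alpha$. When $\|a\|_j>16m^4\alpha$, this gives $\Sigma_j>\|a\|_j/2$, and $A_j$ occurs. When $\|a\|_j\le16m^4\alpha$, we must have $\alpha>0$, and $F_j$ occurs. So Case 2, on $G$, has probability at most $\mathbb EN_j+\mathbb P(A_j\cup F_j)$.

*Case 3: $x$ reaches $v^*$.* Call $x$ *narrow* if some earlier node on its path has $\alpha>0$ and $|f(x)|\le3s\alpha$. We first show that this is rare.

Condition on everything except the rounding errors. Then $v^*$ is fixed, and the level zero coordinates are uniform on a cube of side $\rho$. The values of these coordinates for which $x$ reaches $v^*$ form a convex set. A narrow point leaves this set when one suitable coordinate is moved by $4s$ or by $-4s$. On a line parallel to that coordinate, the points which do so for a given sign have length at most $4s$. Narrow points thus have probability at most $2m\cdot4s/\rho\le8/m$.

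Now suppose that $G$ holds and $x$ is not narrow. Choose $i\in S_{j+1}$ with $a_i<-4m^3\alpha$ at $v^*$. Let $x'$ be the point obtained by lowering $\ell_i$ to $j$, which replaces $x_i$ by $W_j$. This leaves $\mathcal F$, the default path, every $\alpha$ and the event $G$ unchanged. At $v^*$,
$$f(x')\ge f(\hat x)-2m^3s\alpha+|a_i|s>0 .$$
So $x'$ leaves the default path by a light edge, at a node $v'$ no later than $v^*$.

We claim that $|a_i|>\alpha$ at $v'$. This is immediate if $v'=v^*$. Otherwise $x$ and $x'$ part at $v'$, so $a_i\ne0$ and $|f(x)|\le3s|a_i|$ there. The claim follows because $x$ is not narrow. Consequently $i\in B(z(x'))$.

For fixed $i$, the point $x'$ is independent of $\ell_i$, and it equals $x$ when $\ell_i=j$. Also $\mathbb P(\ell_i>j)=(n-1)\mathbb P(\ell_i=j)$. This part of Case 3 therefore has probability at most
$$\sum_i\mathbb P\big(\ell_i>j,\ i\in B(z(x'))\big)=(n-1)\sum_i\mathbb P\big(\ell_i=j,\ i\in B(z(x))\big)=(n-1)\,\mathbb EN_j .$$
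Adding the three cases and $\mathbb P(G^c)$ completes the proof. □

**Proof of Proposition 11.** By Jensen's inequality and Lemma 12,
$$\mathbb E\Gamma(z(x))\le\ln\sum_z\mathbb Ee^{\Gamma(z)}\le\ln L+C\lambda^{3/2}\ln\lambda .$$
By Lemma 13 and $nh=1$,
$$\mathbb E\Gamma(z(x))\ge(\pi-C/\lambda)\sum_{j<J}h\tau_j .$$
The last sum is $\lambda^2/2+O(\lambda^{3/2})$. □

**Proof of Theorem 3.** Condition the distribution of Section 4.4 on the event that $S_J\neq\emptyset$ and all the $v_i$ are at least $m^{-3}$ apart. This event has probability at least $1-2/m$. On it, the largest coordinate leads by at least $s_{J+1}/m^3$.

All coordinates lie in $[-1,1]$, so we may take $r^2=4m$. The conditioned distribution thus has margin
$$\frac{s_{J+1}}{2m^4}=\exp\big(-\lambda^2/2-O(\lambda^{3/2})\big).$$
Choose $m=\lceil\exp(\sqrt{2E}-C_2E^{1/4})\rceil$, with $C_2$ a large constant. Then the margin is at least $\varepsilon$, $m\le k$, and $\lambda^2/2\ge E-O(E^{3/4})$. By Proposition 11, accuracy $\pi$ on this distribution requires at least $e^{\pi E-U}$ leaves, where $U=CE^{3/4}\ln E$.

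Place $\lfloor k/m\rfloor$ copies of this configuration far apart along one extra coordinate, and give them equal weight. Put any remaining centres far from all of them. The margin is still at least $\varepsilon$.

Suppose a hierarchy has $L_l$ leaves labelled in copy $l$, and accuracy $\pi_l$ on that copy. Delete all subtrees with no such leaf, and contract the nodes left with one child. This gives a hierarchy with $L_l$ leaves whose accuracy on copy $l$ is at least $\pi_l$. Hence $L_l\ge e^{-U}(e^{\pi_lE}-1)$, an inequality which also holds when $L_l=0$. By convexity,
$$\sum_lL_l\ge\lfloor k/m\rfloor\,e^{-U}\big(e^{(1-\delta)E}-1\big).$$
Since $\ln m=O(\sqrt E)$ and $\delta\le1/2$, the theorem follows. □
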